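# High Fidelity Undoes Supracompetitive Pricing Under AI Monoculture Below a Critical Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Cao and Hu (2026), two sellers follow a shared AI model that is retrained on batches of $b$ pricing rounds. With infinite batches, raising the output fidelity $\rho$ toward one makes supracompetitive pricing certain. We ask whether this remains true with finite batches, and find that the conclusion reverses. For step sizes of order $n^{-\alpha}$ with $1/2<\alpha<1$ and any fixed $b$, the probability of supracompetitive pricing tends to zero as $\rho\to1$. We determine its exact asymptotics, including the constant. The exceptional runs first commit to *low* prices, so a stronger initial preference for high prices can reduce the risk. When $b$ grows with fidelity, there is a second phase transition, at an explicit batch size of order $(1-\rho)^{-1}\,|\log(1-\rho)|^{-1/(1-\alpha)}$. The probability tends to one if and only if $b$ is asymptotically at least this size, and to zero if and only if $b$ is of smaller order. Under demand shocks, the same scale governs all doubly robust estimators with bounded profit predictions.

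## 1. Introduction

Antitrust concern about pricing software now extends from algorithms that sellers train separately to models that they share. A shared model correlates its clients' prices. If it is retrained on their profits, it may credit a high price with earnings that come from the rival's matching price.

Cao and Hu (2026) give a tractable account of this loop and identify two risk factors. One is high *output fidelity*, meaning that posted prices closely follow the model's latent preference. The other is a large *training batch*. They study fidelity with an infinite batch, and batch size at a fixed fidelity.

The two factors interact. A confident model learns about its less preferred price mainly when a seller departs from the preferred one, and retraining weights that observation by the inverse of its probability. Higher fidelity makes departures rarer, but it also makes each one more influential. This leads to our question: At a given batch size, does higher fidelity make supracompetitive pricing more likely?

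**Model.** We keep the game, estimator and learning rule of Cao and Hu. We study the probability $p_+$ of converging to their supracompetitive equilibrium as $\varepsilon=1-\rho$ tends to zero. The batch size may depend on $\varepsilon$.

**Results.** We first locate a critical batch size $b_c$ of order $\varepsilon^{-1}\log^{-1/(1-\alpha)}(1/\varepsilon)$, with its exact constant (Proposition 1). The concentration argument of Cao and Hu needs $b$ of order $\varepsilon^{-2}$, up to logarithms, and has no converse. Our result implies that, for every interior initial propensity,
$$\lim_{\rho\uparrow1}\ \lim_{b\to\infty}p_+=1,\qquad \lim_{b\to\infty}\ \lim_{\rho\uparrow1}p_+=0 .$$

We then fix $b$ and find the exact asymptotics of $p_+$ (Proposition 2). The risk is zero at low fidelity and vanishes again at very high fidelity. In the latter regime, the effect of the initial propensity is also reversed.

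Finally, we show that the reversal is not specific to the plain inverse-probability estimator. With unbounded demand shocks of any positive variance, no bounded baseline or regression adjustment changes the critical scale (Proposition 3).

## 2. Literature Review

Three lines of research bear on these results.

**Shared pricing models.** Kleinberg and Raghavan (2021) study the welfare effects of algorithmic monoculture. The model analyzed here, its fidelity threshold and its bistability are due to Cao and Hu (2026). Han et al. (2027) add buyer agents that optimize prompts. Working with the mean dynamics, they find that higher fidelity makes high prices harder to dislodge. We identify the batch sizes at which the mean dynamics of the original model predict the wrong outcome.

**Algorithmic collusion.** Calvano et al. (2020) document collusion sustained by punishments. Hansen et al. (2021), Douglas et al. (2024) and Light and Wang (2026) obtain high prices from correlated experimentation. Xu and Zhao (2024) study the eventual failure of collusion among memoryless learners. In our setting the high-price equilibrium remains stable and its basin expands to the whole interval, yet learning rarely ends there.

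**Importance weighting and lock-in.** Exp3 ties its learning rate to its exploration rate so that no observation moves the weights too far (Auer et al. 2002). Chung et al. (2021) and Mei et al. (2021) show that, without exploration, importance-weighted natural policy gradient can repeat an inferior action forever. Lemma A.1(i) adapts their infinite-product argument. Here $\rho<1$, so both prices are sampled infinitely often, and the probability of missing the high-price equilibrium is not only positive but tends to one.

Lock-in bounds for stochastic approximation apply once the steps are small (Borkar 2008, Kamal 2010). We determine the probability of still being in the basin at that time. The idea that single large jumps decide among attractors comes from the theory of heavy-tailed perturbations (Imkeller and Pavlyukevich 2006, Wang et al. 2022).

## 3. Model

**The pricing game.** Two sellers each post a high price $H$ or a low price $L$. Fix $r\in(1,2)$. Each earns $2r$ at $(H,H)$ and $2$ at $(L,L)$. In a *split* round the prices differ. The $H$ seller then earns $r$ and the $L$ seller earns $2+r$.

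**Shared AI model.** In each round the model draws mode $H$ with probability $\theta$, its *propensity*, and mode $L$ otherwise. Each seller independently follows the mode with probability $\rho=1-\varepsilon\in(1/2,1)$. A seller therefore posts $H$ with probability $p_H=\varepsilon+(1-2\varepsilon)\theta$ and $L$ with probability $p_L=1-p_H$.

**Preference update mechanism.** A seller with price $S$ and profit $\Pi$ generates
$$D=\frac{\Pi}{p_H}\mathbf 1\{S=H\}-\frac{\Pi}{p_L}\mathbf 1\{S=L\}.$$
The score $X$ of a round is the average of $D$ over the two sellers.

| Round | Probability | Score $X$ |
|---|---|---|
| $HH$ | $\theta\rho^2+(1-\theta)\varepsilon^2$ | $2r/p_H$ |
| $LL$ | $\theta\varepsilon^2+(1-\theta)\rho^2$ | $-2/p_L$ |
| split | $2\rho\varepsilon$ | $r/(2p_H)-(2+r)/(2p_L)$ |

Batch $n$ consists of $b$ independent rounds at propensity $\theta_n$. The log-odds $z_n=\log(\theta_n/(1-\theta_n))$ follow
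$$z_{n+1}=z_n+\frac{\gamma_n}{b}\sum_{\ell=1}^bX_{n,\ell},\qquad \gamma_n=\frac{\eta}{(n+1)^\alpha}.\tag{1}$$
We call $\gamma_nX_{n,\ell}/b$ the *contribution* of round $\ell$. Throughout, $r$, $\theta_0\in(0,1)$, $\eta\in(0,1]$ and $\alpha\in(1/2,1)$ are fixed.

**Known behavior.** Put $g=2(r-1)$ and $d=2-r$. The mean score is
$$\Delta(z)=g-\frac{r\rho\varepsilon}{p_Hp_L},\qquad p_Hp_L=\rho\varepsilon+(1-2\varepsilon)^2\theta(1-\theta).\tag{2}$$
Let $\rho_c=(1+\sqrt{d/r})/2$. Cao and Hu (2026, Propositions 1, 3 and 4) prove the following.

- If $\rho<\rho_c$, then $\theta_n\to0$ almost surely.
- If $\rho_c<\rho<1$, the mean score vanishes at two propensities $\theta_-<\theta_+$. It is positive between them and negative outside. Almost surely $\theta_n$ converges to $0$ or to $\theta_+$.
- For such a fixed $\rho$ and $\theta_0>\theta_-$, the probability of the limit $\theta_+$ tends to one as $b\to\infty$.

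**Definition 1 (Collusion Probability).** For $\rho_c<\rho<1$, let $p_+=\mathbb P(\theta_n\to\theta_+)$. We refer to this event as supracompetitive pricing, or collusion.

## 4. Analysis

Write
$$\Lambda=\log(1/\varepsilon),\qquad \mu=b\varepsilon,\qquad J_n=\gamma_n/\mu,\qquad t_n=\sum_{k<n}\gamma_k\sim\frac{\eta n^{1-\alpha}}{1-\alpha}.$$
Let $\mathcal F_n$ be the history before batch $n$. Let $w_n=\min\{p_H,p_L\}$ at step $n$, and let $\xi_n=z_{n+1}-z_n-\gamma_n\Delta(z_n)$ be the noise.

**Lemma 1 (Drift and Noise).** *For all $z$,*
$$\max\{-d,\ g-8e^{|z|-\Lambda}\}\le\Delta(z)\le\min\{g,\ -d+2e^{\Lambda-|z|}\}.\tag{3}$$
*With $C_0=32$, and for $|s|\gamma_n\le bw_n/C_0$,*
$$\mathbb E[\xi_n^2\mid\mathcal F_n]\le\frac{C_0\gamma_n^2}{bw_n}\le C_0\gamma_nJ_n,\qquad \mathbb E[e^{s\xi_n}\mid\mathcal F_n]\le\exp\Big(\frac{C_0s^2\gamma_n^2}{bw_n}\Big).\tag{4}$$

Thus the drift is about $g$ in a window of width about $2\Lambda$, and about $-d$ on either side. The collusive equilibrium $z_+=\Lambda+O(1)$ sits at the top of the window, and the unstable one sits at the bottom. In particular, $\theta_-\to0$ as $\rho\to1$.

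Above the window, one split round lowers $z$ by about $(2+r)J_n/2$. As fidelity rises, the window widens logarithmically, while this jump grows like $1/(b\varepsilon)$.

### 4.1. Growing-Batch Regime

Define the critical batch size
$$b_c(\varepsilon)=\frac{\eta(2+r)}{4}\left(\frac{2\eta(r-1)}{1-\alpha}\right)^{\alpha/(1-\alpha)}\frac{1}{\varepsilon\,\Lambda^{1/(1-\alpha)}} .$$

**Proposition 1 (Critical Batch Size).** *Let $\varepsilon\to0$ and $b/b_c(\varepsilon)\to x\in[0,\infty]$.*

*(i) If $x=0$, then $p_+\to0$.*

*(ii) If $0<x<1$, then $0<\liminf p_+\le\limsup p_+<1$.*

*(iii) If $x\ge1$, then $p_+\to1$.*

*Passing to subsequences, $p_+\to0$ if and only if $b/b_c\to0$, and $p_+\to1$ if and only if $\liminf b/b_c\ge1$.*

The threshold has a simple meaning. The mean dynamics reach the top of the window when $t_n\approx\Lambda/g$. At $b=b_c$, one undercutting observation at that moment is just enough to carry the model across the whole window. When $b\ll b_c$, such jumps remain possible through many split rounds. Each gives the model a chance to fall into the competitive basin and stay there.

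### 4.2. Fixed-Batch Regime

The constant in our next result depends on recursion (1) at $\rho=1$, which is well defined because $0<\theta_n<1$.

**Lemma 2 (Commitment at Perfect Fidelity).** *At $\rho=1$, almost surely either all sufficiently late rounds are $HH$ or all are $LL$. The probability $q=q(b,\theta_0)$ of the second case satisfies*
$$q\ge e^{-Cb\theta_0/(1-\theta_0)},\qquad 1-q\ge e^{-Cb(1-\theta_0)/\theta_0},$$
*where $C$ depends only on $\alpha$ and $\eta$.*

**Proposition 2 (Exact Decay of the Collusion Probability).** *For fixed $b$, as $\varepsilon\to0$,*
$$p_+\sim 2\,q(b,\theta_0)\left(\frac{r(1-\alpha)}{2(2-r)}\right)^{1/\alpha}\left(\frac{(b\varepsilon)^{1-\alpha}\log(1/\varepsilon)}{\eta}\right)^{(1-\alpha)/\alpha^2}.$$

The proof identifies the dominant route to collusion. The model first commits to low prices, which accounts for the factor $q$. One seller then posts $H$ unusually early, while the step size is still large. Its heavily weighted profit sends $z$ far above the window. By the time $z$ drifts back, the steps are too small to jump across.

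By Lemma 2, $q\to1$ as $\theta_0\to0$ and $q\to0$ as $\theta_0\to1$. Fix one model that initially strongly favors low prices and another that strongly favors high prices. At all sufficiently high fidelities, the first is the more likely to end in collusion.

**Example 1.** Cao and Hu simulate $r=1.5$, $\eta=1$ and $\alpha=2/3$. For these values,
$$b_c=\frac{7.875}{\varepsilon\Lambda^3},\qquad\text{and for fixed }b,\quad p_+\sim\frac q{\sqrt2}\,(b\varepsilon\Lambda^3)^{1/4}.$$
These are leading-order formulas as $\varepsilon\to0$. We make no claim about their accuracy at moderate fidelity. ∎

**Remark 1.** The restriction $\alpha<1$ is needed. For $\gamma_n=1/(n+1)$ we have $\sum_ke^{-2t_k}<\infty$. By (A.2), for fixed $b$ the first $\lceil1/\varepsilon\rceil$ batches contain only $HH$ rounds with probability bounded away from zero. Lemma A.2, whose proof also covers $\alpha=1$, then gives $\liminf p_+>0$.

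### 4.3. Demand Shocks and Variance Reduction

Suppose each realized profit includes an independent shock. The shocks share a fixed law with mean zero, a finite moment generating function near zero, and support unbounded in both directions. Gaussian shocks of any positive variance qualify.

Replace $D$ by the doubly robust score (Robins et al. 1994)
$$D=f_H-f_L+\frac{\Pi-f_H}{p_H}\mathbf 1\{S=H\}-\frac{\Pi-f_L}{p_L}\mathbf 1\{S=L\}.\tag{5}$$
The predictions $f_H,f_L$ used in batch $n$ may be any $\mathcal F_n$-measurable numbers in a fixed interval $[-B,B]$. This covers baselines, fitted regressions and the true conditional means. The mean score is still $\Delta$.

**Proposition 3 (Robustness of the Critical Scale).** *Under (5) with demand shocks, as $\varepsilon\to0$, we have $p_+\to0$ if $b/b_c\to0$, and $p_+\to1$ if $b/b_c\to\infty$.*

A prediction can remove the mean of a rare observation, but its shock still carries a weight of order $1/\varepsilon$.

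## 5. Conclusion

The effect of fidelity on a shared pricing model depends on the batch size. Near perfect fidelity, the mean dynamics predict the long-run outcome with probability tending to one exactly when the batch size is asymptotically at least $b_c$. Far below that size, they predict the wrong outcome with probability tending to one.

Two limits of scope matter for policy. First, our results concern the long run. An initial stretch of high prices can last for order $1/\varepsilon$ rounds even when competition eventually prevails. Second, the mechanism uses untruncated inverse-probability weights. Clipping them limits the jumps but changes the mean dynamics, and we have not analyzed that case.

## Appendix: Proofs

We fix $\delta\in(0,1/32]$ and take $\varepsilon$ sufficiently small. Positive constants $c,C$ may depend on the fixed parameters and on $\delta$, but not on $\varepsilon$. The *span* of steps $j,\dots,k-1$ is $t_k-t_j$. Noninteger indices are rounded. We often use
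$$\max\{\varepsilon,\ e^{-|z|}/2\}\le w=\varepsilon+\frac{1-2\varepsilon}{1+e^{|z|}}\le\varepsilon+e^{-|z|}.$$

**Proof of Lemma 1.** By (2), $-d\le\Delta\le g$. Since $p_Hp_L\ge w/2$, we have $g-\Delta\le4\varepsilon/w\le8e^{|z|-\Lambda}$. Also,
$$\Delta+d=\frac{r(1-2\varepsilon)^2\theta(1-\theta)}{p_Hp_L}\le\frac{2\theta(1-\theta)}\varepsilon\le2e^{\Lambda-|z|}.$$
Profits are below $4$, so $|X|\le4/w$ and $\mathbb EX^2\le16(1/p_H+1/p_L)\le32/w$. Independence of the rounds, and $e^y\le1+y+y^2$ for $|y|\le1$, give (4). ∎

**Returns to the window.** Define $A$ by $e^{-A}=\delta dg/32$, and put $W=\Lambda+A$ and $\mathcal W=[-W,W]$. By (3), $\Delta(z)\le-(1-\delta)d$ for $|z|\ge W$. A colluding path therefore eventually stays in $\mathcal W$.

Fix $n$, and put $s=\delta d/(C_0J_n)$ and $\beta=(1-2\delta)ds$. By (4), $\exp(sz_k+\beta t_k)$ is a supermartingale for $k\ge n$ as long as $z_k\notin\mathcal W$. Let $\sigma\ge n$ be a finite stopping time, and let $\sigma'$ be the first visit to $\mathcal W$ at or after $\sigma$. Optional stopping gives
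$$\mathbb E\big[e^{\beta(t_{\sigma'}-t_\sigma)}\mathbf 1\{\sigma'<\infty\}\mid\mathcal F_\sigma\big]\le e^{s(z_\sigma+W)}.\tag{A.1}$$

**Streaks.** An *$H$-streak* is a sequence of batches containing only $HH$ rounds. Each such batch raises $z$ by at least $2\gamma_k$, and by at most $8\gamma_k$ if $z_k\ge0$. An *$L$-streak* is defined in the same way and obeys the mirror-image bounds.

If we require the last batch to contain exactly one split round, with the other rounds unchanged, the resulting event has probability at least $2\rho\mu$ times that of the streak.

**Lemma A.1 (Streaks).** *The following hold with $C$ depending only on $\alpha$ and $\eta$.*

*(i) Given $\mathcal F_n$, the next $M$ batches form an $H$-streak with probability at least $\exp(-4\mu M-Cbe^{-z_n}/\gamma_n)$. The same holds for an $L$-streak with $e^{z_n}$ in place of $e^{-z_n}$.*

*(ii) For $v\ge8$, the probability that some $HH$ or $LL$ round before step $n$ has absolute contribution above $v$ is at most $Ce^{4\mu n}(1/v+\varepsilon\mu n)$.*

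*Proof.* A round is $HH$ with probability at least $\rho^2/(1+e^{-z})\ge\exp(-4\varepsilon-e^{-z})$. The streak therefore has probability at least
$$\exp\Big(-4\mu M-be^{-z_n}\sum_{k\ge n}e^{-2(t_k-t_n)}\Big).\tag{A.2}$$
The sum is at most $C/\gamma_n$. Indeed, $\gamma_k\ge\gamma_n/2$ for $k\le2n+1$, and $t_k-t_n\ge ck^{1-\alpha}$ for larger $k$. This proves (i).

For (ii), an $HH$ round at step $j$ can contribute more than $v$ only if $p_H<4\gamma_j/(bv)$. This implies $be^{z_j}/\gamma_j\le8/v$. Start an *episode* at any step satisfying the last inequality, unless one is already in progress. End it with the first batch that is not all $LL$, or on reaching step $n$.

By (i), each episode reaches $n$ with conditional probability at least $e^{-4\mu n-C}$. The expected number of episodes is therefore at most $Ce^{4\mu n}$. The expected number of $HH$ rounds in one episode is at most $\sum_kb(\varepsilon^2+e^{z_k})\le\varepsilon\mu n+C/v$, where the sum is along the $L$-streak. The argument for $LL$ rounds is symmetric. ∎

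**Lemma A.2 (Lock-In).** *Let $I=[-(1-\delta)\Lambda,(1-\delta)\Lambda]$. Suppose $n\le\varepsilon^{-2}$ and $J_n\le\varepsilon^{-\delta/2}$. Statements (i) and (ii) hold with conditional probability $1-o(1)$, uniformly over $\mathcal F_n$.*

*(i) Whenever $n\le j<k$ and $z_j,\dots,z_{k-1}\in I$,*
$$|z_k-z_j-g(t_k-t_j)|\le1+\delta g(t_k-t_j).$$

*(ii) For all $k\ge n$, the drop $z_k-z_{k+1}$ is at most $\delta\Lambda$ plus the largest negative part of a contribution in batch $k$.*

*Moreover:*

*(iii) Suppose (i) holds and $z_n\ge-(1-2\delta)\Lambda$. Suppose also that every later drop from above $I$ is at most $(2-3\delta)\Lambda$. Then $z_k\to z_+$, except on a null set.*

*(iv) If $z_n\ge0$ and $J_n\le(1-2\delta)\Lambda$, collusion has conditional probability $1-o(1)$.*

*Proof.* (i) On $I$ we have $w\ge\varepsilon^{1-\delta}/2$ and $|\Delta-g|\le\delta g/2$. Put $s_j=\delta g\varepsilon^{-\delta}/(4C_0J_j)$. By (4), both processes
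$$\exp\Big(\pm s_j\sum_{i=j}^{k-1}\xi_i-s_j\frac{\delta g}2(t_k-t_j)\Big),$$
stopped on leaving $I$, are supermartingales. By Ville's inequality, the claim fails for a given $j$ with probability at most $2e^{-s_j}$. Finally,
$$\sum_{j\ge n}e^{-s_j}\le(n+1)\sum_{i\ge1}\exp(-c\varepsilon^{-\delta/2}i^\alpha)\to0 .$$

(ii) Let $a_1,\dots,a_b$ be the negative parts of the contributions in batch $k$. They are conditionally independent, and their sum has mean at most $4\gamma_k$. Put $R=\sum_\ell a_\ell-\max_\ell a_\ell$. Then $R^2\le\sum_{\ell\ne\ell'}a_\ell a_{\ell'}$, so $\mathbb ER^2\le16\gamma_k^2$. A union bound gives failure probability at most $16\sum_k\gamma_k^2/(\delta\Lambda)^2\to0$.

(iii) Inductively, each stay in $I$ starts at or above $-(1-2\delta)\Lambda$ and loses at most $1$. The path thus remains in $[-(1-\delta)\Lambda,\infty)$. On this half-line the drift points toward $z_+$ and is bounded away from zero outside any neighborhood of $z_+$.

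By (4), $\sum\xi_k$ converges almost surely, so the increments tend to zero. Since $\sum\gamma_k=\infty$, the path enters each neighborhood of $z_+$ infinitely often. Its excursions beyond the neighborhood are bounded by one increment plus a tail oscillation of $\sum\xi_k$, and both vanish.

(iv) No round lowers $z$ by more than $2J_k\le(2-4\delta)\Lambda$. Apply (i)–(iii). ∎

**Lemma A.3 (Crossing and Jumping).** *Put $a=\Lambda-\log\Lambda$. Suppose $\mu\Lambda\to0$, and $J_k\asymp\Lambda$ over spans of order $\Lambda$ after step $n$. Condition on $\mathcal F_n$.*

*(i) If $|z_n|<a$, then with probability $1-o(1)$ the first exit time $\tau$ from $(-a,a)$ satisfies*
$$t_\tau-t_n\le(\Lambda-z_n)/g+o(\Lambda),\qquad z_n-o(\Lambda)\le z_\tau\le\Lambda+o(\Lambda).$$

*(ii) If $a\le z_n\le\Lambda+o(\Lambda)$, then with probability at least $c$ there is a step $k\ge n$ with $t_k-t_n\le2\delta\Lambda$ and*
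$$z_{k+1}\le(1+16\delta)\Lambda-\tfrac{2+r}2J_k+o(\Lambda).$$

*Proof.* (i) For $|z_k|<a$ we have $\Delta=g-O(1/\Lambda)$ and $w_k\ge\varepsilon\Lambda/2$. Hence $\xi_k$ has conditional variance $O(\gamma_k)$. Apply Kolmogorov's maximal inequality over a span of $3\Lambda/g$. With probability $1-o(1)$, we have $z_k=z_n+g(t_k-t_n)+O(\Lambda^{2/3})$ on that span, up to and including the exit time. The claims follow.

(ii) There are at least $c/\mu$ steps $k$ with $t_k-t_n\in[\delta\Lambda,2\delta\Lambda]$. For each, consider an $H$-streak from $n$, ended at $k$ by a batch with exactly one split round and otherwise $HH$ rounds. These events are disjoint. Since $be^{-a}/\gamma_n=O(1)$, Lemma A.1(i) gives each of them probability at least $c\mu$.

On each event, $a+2\delta\Lambda\le z_k\le z_n+16\delta\Lambda$, so $p_L\sim\varepsilon$. The last batch then lowers $z$ by $\frac{2+r}2J_k-o(\Lambda)$. ∎

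**The small-batch time scale.** Put
$$N=\Big(\frac{\eta}{\mu\Lambda}\Big)^{1/\alpha},\qquad K=\mu N=\Big(\frac{\eta}{\mu^{1-\alpha}\Lambda}\Big)^{1/\alpha},\qquad n_0=\lceil\delta N\rceil .$$
If $b/b_c\to0$, then $K\to\infty$, $\mu\Lambda\to0$ and $t_N\sim K\Lambda/(1-\alpha)$. For $k\asymp N$ we have $J_k\sim\Lambda(N/k)^\alpha$, and a span of order $\Lambda$ takes $O(1/\mu)=o(N)$ steps.

Say that *escape holds with parameters $(\lambda,\psi)$* if there is $M=O(1/\mu)$ with the following property. Whenever $n_0\le n\le\lambda N$ and $z_n\in\mathcal W$, the path reaches $(-\infty,-W-\delta\Lambda/4]$ within $M$ steps with conditional probability at least $\psi$.

**Lemma A.4 (Escape).** *Suppose $b/b_c\to0$.*

*(i) Escape holds with parameters $(1/8,c)$. If $b$ is fixed, it also holds with parameters $(1-\delta,c/\Lambda)$.*

*(ii) Suppose escape holds with parameters $(\lambda,\psi)$, where $\lambda\in[1/8,1]$. Put $s=\delta d/(C_0J_{n_0})\asymp1/\Lambda$. Then for every $y$,*
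$$p_+\le e^{-c\psi K}+\mathbb P(z_{n_0}>y)+\exp\Big(s\big[y+W-(1-2\delta)d\,(t_{(\lambda-\delta)N}-t_{n_0})\big]\Big).\tag{A.3}$$

*Proof.* (i) By Lemma A.3(i), with probability $1-o(1)$ the path reaches a state with $|z|\ge a$ and $z\le\Lambda+o(\Lambda)$ within $O(1/\mu)$ steps. If $z\le-a$, an $L$-streak of span $\Lambda$ completes the escape, and it has probability at least $c$.

Suppose instead that $z\ge a$. For $\lambda=1/8$ we have $J_k\ge2.8\Lambda$ at the relevant steps. Lemma A.3(ii) then sends the path below $-2\Lambda$ with probability at least $c$.

For fixed $b$ and $\lambda=1-\delta$, we have $J_k\ge(1+\delta/2)\Lambda$. Increments from $(-a,a)$ are at most $4\gamma_k/w_k=O(1)$, so the state reached lies in $[a,W]$. An $H$-streak from there spends at least $c/(\mu\Lambda)$ steps in $[W,W+1]$, where $1-\theta\ge c\varepsilon$.

For each such step, consider the event that the streak ends there with exactly one $LL$ round and otherwise $HH$ rounds. Each has probability at least $c\mu$, so their disjoint union has probability at least $c/\Lambda$. The resulting drop is at least $2J_k/(1+e^{-A})-8\ge(2+\delta/2)\Lambda$, which completes the escape.

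(ii) Let $\sigma_0$ be the first visit to $\mathcal W$ at or after $n_0$. By (A.1), the last two terms of (A.3) bound $\mathbb P((\lambda-\delta)N<\sigma_0<\infty)$. It remains to treat $\sigma_0\le(\lambda-\delta)N$.

Given $\sigma_j\le\lambda N$, let $\nu_j$ be the first later time with $z\le-W-\delta\Lambda/4$, capped at $\sigma_j+M$. Let $\sigma_{j+1}$ be the first visit to $\mathcal W$ at or after $\nu_j$, and put
$$Z_j=e^{\beta(t_{\sigma_{j+1}}-t_{\sigma_j})}\mathbf 1\{\sigma_{j+1}<\infty\}.$$
By escape and (A.1),
$$\mathbb P(Z_j>0\mid\mathcal F_{\sigma_j})\le1-\psi(1-e^{-s\delta\Lambda/4})\le1-c\psi.$$
By (4), $e^{s(z_k-3t_k)}$ is a supermartingale for all $k\ge n_0$. Since $M$ steps have span $O(\Lambda)$, this and (A.1) give $\mathbb E[Z_j\mid\mathcal F_{\sigma_j}]\le C$.

Take $u=c'\psi$ with $c'$ small. Hölder's inequality yields
$$\mathbb E[Z_j^u\mid\mathcal F_{\sigma_j}]\le C^u(1-c\psi)^{1-u}\le1 .$$
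Hence the product of $Z_j^u$ over all $j$ with $\sigma_j\le\lambda N$ has mean at most one. On a colluding path with $\sigma_0\le(\lambda-\delta)N$, every return time is finite. The product is then at least $\exp(u\beta(t_{\lambda N}-t_{(\lambda-\delta)N}))\ge e^{c\psi K}$. Markov's inequality finishes the proof. ∎

**Proof of Proposition 1.**

*Step 1: The case $x=0$.* Take $\lambda=1/8$. There is $c_1>0$, independent of $\delta$, with
$$(1-2\delta)d\,(t_{(\lambda-\delta)N}-t_{n_0})\ge2c_1t_N.$$
Use (A.3) with $y=c_1t_N$. Its first and third terms vanish because $K\to\infty$. Since $\mathbb E|X|\le8$, we have $\mathbb E|z_{n_0}|\le|z_0|+8t_{n_0}$. Thus $\limsup p_+\le8\delta^{1-\alpha}/c_1$. Let $\delta\to0$.

*Step 2: Arrival at the top when $x>0$.* Put $\bar n=((1-\alpha)\Lambda/(\eta g))^{1/(1-\alpha)}$. Direct substitution gives
$$t_{\bar n}\sim\frac\Lambda g,\qquad\frac{2+r}2J_{\bar n}\sim2\Lambda\,\frac{b_c}b,\qquad\mu\bar n=\frac{(2+r)(1-\alpha)}{4g}\,\frac b{b_c}.\tag{A.4}$$
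Let $n_1$ be the first index with $t_{n_1}\ge(1-3\delta)\Lambda/g$. Lemma A.2 applies with $n=0$. By its part (i), with probability $1-o(1)$ the path first leaves $I$ upward, at a time $\tau_0\ge n_1$ with
$$t_{\tau_0}\le\Lambda/g+O(1),\qquad z_{\tau_0}=(1-\delta)\Lambda+O(1).$$

*Step 3: Lower bounds.* Let $n_2$ be the first index with $2J_{n_2}\le\delta\Lambda$. Then $\mu n_2=O(1)$. By Lemma A.1(ii), with probability $1-o(1)$ no $LL$ round before $n_2$ lowers $z$ by more than $\delta\Lambda$. No later one can.

Let $n_3$ be the first index with $\frac{2+r}2J_{n_3}\le(2-4\delta)\Lambda$. If no split occurs in steps $[n_1,n_3)$, Lemma A.2(i)–(iii) gives collusion outside an event of probability $o(1)$. A split has probability $2\rho\varepsilon$ in every state, so
$$p_+\ge(1-2\rho\varepsilon)^{b(n_3-n_1)^+}-o(1).$$
If $x=\infty$, then $n_3\le n_1$ eventually. If $0<x<\infty$, then (A.4) gives
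$$n_1/\bar n\to(1-3\delta)^{1/(1-\alpha)},\qquad n_3/\bar n\to(x(1-2\delta))^{-1/\alpha}.$$
Letting $\delta\to0$,
$$\liminf p_+\ge\exp\Big(-\frac{(2+r)(1-\alpha)}{2g}\,x\,(x^{-1/\alpha}-1)^+\Big).$$
This proves (iii) and the lower bound in (ii).

*Step 4: The upper bound for $0<x<1$.* Apply Lemma A.3(i) from $\tau_0$, and then Lemma A.3(ii). With probability at least $c$ there is a step $k\ge n_1$ with $t_k\le(1+6\delta)\Lambda/g$ and, by (A.4),
$$z_{k+1}\le\Big(1+16\delta-\frac2x(1+6\delta)^{-\alpha/(1-\alpha)}+o(1)\Big)\Lambda .$$
Since $x<1$, this is at most $-W-\delta\Lambda$ when $\delta$ is small. By (A.1) with $n=n_1$, the path then never returns to $\mathcal W$ with probability at least $1-e^{-s\delta\Lambda}\ge c$. ∎

**Proof of Lemma 2.** At $\varepsilon=0$ we have $\Delta=g$. The first variance bound in (4) still holds, as does Lemma A.1(i), with $\mu=0$ and $M\to\infty$. The latter gives the two bounds on $q$.

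When $|z_k|<\log(1/\gamma_k)$, the conditional variance of $\xi_k$ is at most $2C_0\gamma_k$. Since $\sum_{k\ge1}\gamma_k/t_k^2<\infty$, the sum of $\xi_k$ over these steps up to $n$ is $o(t_n)$ almost surely. If $|z_n|<\log(1/\gamma_n)$ held for all large $n$, we would get $z_n\sim gt_n$, a contradiction.

Thus $|z_n|\ge\log(1/\gamma_n)$ infinitely often. At each such time, an infinite streak starts with conditional probability at least $e^{-Cb}$. By Lévy's zero–one law, one starts almost surely. ∎

**Proof of Proposition 2.** Put
$$h=\frac{dK\Lambda}{1-\alpha}\sim d\,t_N,\qquad m=\Big(\frac{r\eta}{2\mu h}\Big)^{1/\alpha},\qquad\varphi=\mu m=\Big(\frac{r(1-\alpha)}{2d}\Big)^{1/\alpha}K^{-(1-\alpha)/\alpha}.$$
The claim is $p_+\sim2q\varphi$. With $\chi=(1-\alpha)/\alpha\in(0,1)$,
$$K,\,h=\varepsilon^{-\chi+o(1)},\qquad\varphi=\varepsilon^{\chi^2+o(1)},\qquad m=\varepsilon^{\chi^2-1+o(1)}.$$
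Also $rJ_m/2\sim h$ and $t_m=O(\varphi h)$. Let $m'=\lceil m\Lambda^4\rceil$, so that $(\mu m')^2=o(\varphi)$.

*Step 1: Initial commitment.* At $\varepsilon=0$, Lemma 2 shows that $z_n/t_n$ tends to $-2$ with probability $q$ and to $2r$ otherwise. For fixed $T$, there are finitely many split-free outcome sequences up to step $T$. Their probabilities and endpoints are continuous at $\varepsilon=0$.

Choose $T$ large and apply Lemma A.1(i), noting that $e^{-t_T}/\gamma_T\to0$ and $\mu m'\to0$. For small $\varepsilon$ we obtain the following.

- With probability at least $q-2\delta$, we have $-C\le z_T\le-t_T$ and an $L$-streak runs from $T$ to $m'$.
- With probability at least $1-q-2\delta$, we have $z_T\ge t_T$ and an $H$-streak runs from $T$ to $m'$.

In particular, $\mathbb P(z_k<0)\le q+2\delta$ for $T\le k\le m'$.

*Step 2: Lower bound.* For $\delta m\le k\le(1-\delta)m$, let $E_k$ be the event that $-C\le z_T\le-t_T$ and an $L$-streak from $T$ ends at $k$ with exactly one split round and otherwise $LL$ rounds. These events are disjoint, and each has probability at least $2\rho\mu(q-2\delta)$.

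On $E_k$ we have $-C-8t_m\le z_k\le-t_k$. Since $t_k/\Lambda\to\infty$, it follows that $p_H\sim\varepsilon$ and
$$z_{k+1}\ge(1-o(1))\,rJ_k/2-o(h)\ge(1+\delta/2)h .$$
Choose $\delta'>0$ with $(1+\delta')^{1-\alpha}<1+\delta/4$, and let $n^*=\lceil(1+\delta')N\rceil$. Because $\Delta\ge-d$,
$$z_{n^*}\ge\delta h/4+\sum_{k<j<n^*}\xi_j .$$
The sum has conditional variance at most $C_0\sum_{j\ge\delta m}\gamma_j^2/\mu=O(\varphi h^2)=o(h^2)$. So $z_{n^*}\ge0$ with conditional probability $1-o(1)$, uniformly in $k$.

We have $n^*\le\varepsilon^{-2}$ and $J_{n^*}\le(1+\delta')^{-\alpha}\Lambda$. Lemma A.2(iv), with a smaller value of its parameter, now gives collusion with conditional probability $1-o(1)$. Summing over $k$ and letting $\delta\to0$ yields $\liminf p_+/\varphi\ge2q$.

*Step 3: Collusion requires height close to $h$.* Below, $\omega$ and $\omega'$ denote positive functions of $\delta$ that vanish as $\delta\to0$. Choose $\omega$ with
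$$1-\omega<(1-2\delta)\big[(1-2\delta)^{1-\alpha}-\delta^{1-\alpha}\big].$$
Apply (A.3) with $\lambda=1-\delta$, $\psi=c/\Lambda$ and $y=(1-\omega)h$. Its first and third terms are at most $e^{-cK/\Lambda}=o(\varphi)$. Hence
$$p_+\le\mathbb P\big(z_{n_0}>(1-\omega)h\big)+o(\varphi).$$

*Step 4: That height requires one early split.* Put $v=h/\Lambda^2$, and call a round *large* if its contribution exceeds $v$. Let $U$ be the sum of the positive contributions of all other rounds before $n_0$.

The positive contributions in batch $k$ have total conditional mean at most $4\gamma_k$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{U/v}\le e^{8t_{n_0}/v}$. Therefore
$$\mathbb P(U>8t_{n_0}+\delta h)\le e^{-\delta\Lambda^2}=o(\varphi).$$
Now $t_{n_0}\sim\delta^{1-\alpha}h/d$. Outside this exceptional event, $z_{n_0}>(1-\omega)h$ thus forces the large rounds to contribute at least $(1-\omega')h$ in total. Three facts restrict them.

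- No round from $m'$ onward is large, because $4J_{m'}=O(h\Lambda^{-4\alpha})=o(v)$.
- By Lemma A.1(ii), a large $HH$ round occurs before $m'$ with probability $O(1/v+\varepsilon\mu m')$. This is $o(\varphi)$ because $\chi>\chi^2$.
- Two or more splits occur before $m'$ with probability at most $(2\mu m')^2=o(\varphi)$.

The remaining possibility is that a single split contributes at least $(1-\omega')h$. Its step $k$ must satisfy $z_k<0$ and $rJ_k/2\ge(1-\omega')h$, so $k+1\le(1-\omega')^{-1/\alpha}m$. By Step 1, the probability of such a split is at most
$$2\mu T+2(q+2\delta)(1-\omega')^{-1/\alpha}\varphi .$$
Since $\mu T=o(\varphi)$, letting $\delta\to0$ gives $\limsup p_+/\varphi\le2q$. ∎

**Proof of Proposition 3.**

*Step 1: Moment bounds.* Under (5), $|D|\le Y/p_S$, where $Y$ is a constant plus the absolute shock and is independent of $S$. Hence $\mathbb E|X|\le C$ and $\mathbb EX^2\le C/w$. For $|u|\le cw$, convexity gives
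$$\mathbb Ee^{uX}\le\mathbb Ee^{uD}\le1+u\Delta+u^2\,\mathbb E[Y^2e^{cY}]/w .$$
So (4) holds with a larger $C_0$. The proofs of (A.1), Lemma A.2(i) and (iii), Lemma A.4(ii) and Step 1 of Proposition 1 used only the mean score, these moment bounds and escape.

*Step 2: Large batches.* Suppose $b/b_c\to\infty$. As before, with probability $1-o(1)$ the path stays in $I$ before $n_1$. By Chebyshev's inequality and (A.4),
$$\mathbb P\big(|\xi_k|>\Lambda\text{ for some }k\ge n_1\big)\le\frac{C_0}{\mu\Lambda^2}\sum_{k\ge n_1}\gamma_k^2=O(J_{n_1}/\Lambda)=O(b_c/b).$$
Lemma A.2(iii) gives $p_+\to1$.

*Step 3: Small batches.* Suppose $b/b_c\to0$. It suffices to prove escape with parameters $(1/8,c)$. Start from $z_n\in\mathcal W$ with $n_0\le n\le N/8$. Consider the steps in a span $T=C_1\Lambda$, with $C_1$ large. By Kolmogorov's inequality, with probability at least $1/2$ all partial sums of $\xi_k$ on this span are at most $gT/16$ in absolute value. Call this event $G$.

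Call step $k$ *extreme* if $|z_k|\ge\Lambda-A$. At other steps, $\Delta\ge g/2$ by (3). On $G$ we have $z_k\le W+3T$ throughout, and the extreme steps have total span at least $gT/32$. Otherwise every step with $t_k-t_n\ge T/2$ would satisfy
$$z_k\ge-W+\frac{gT}4-\frac{gT}{16}-\frac{gT}{16}>W$$
and would itself be extreme, a contradiction. So on $G$ there are at least $c/\mu$ extreme steps with $z_k\le W+3T$.

At any such step, $w_k\le(1+e^A)\varepsilon$. With conditional probability at least $c\mu$, exactly one seller in the entire batch posts the rarer price. Given this, that seller's shock has, with probability at least $c$, the sign and size needed to lower $z$ by $2W+3T+\Lambda$. A shock of constant size suffices, because its weight is $\gamma_k/(2bw_k)\ge c\Lambda$.

The other terms in the batch are independent of that shock and have total mean absolute contribution $O(\gamma_k)=o(1)$. Each such step therefore completes the escape with conditional probability at least $c\mu$.

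Let $P$ be the probability of escaping within the span. Summing the conditional probabilities up to the first escape gives $P\ge c\,\mathbb P(G,\text{ no escape})\ge c\,(1/2-P)$. Hence $P$ is bounded away from zero. ∎
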